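\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{On Operator-Valued Models of Complex Gaussian Channels:\\ A Constant Gap per Kronecker Term at Every Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
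Consider a channel matrix that is the sum of a deterministic matrix and $d$ independent complex Gaussian matrices with Kronecker covariances. We prove that its ergodic mutual information exceeds that of its operator-valued free model by at most $d$ nats, and falls short of it by at most $1.9d$ nats. The dimensions, the mean, the correlation matrices and the signal-to-noise ratio are arbitrary, and both bounds have the optimal order. For the semicircular mixture associated with a channel with independent $N\times N$ blocks, the error per antenna is thus at most $1.9/N$, for any number of blocks and any law of the variance profile. We also treat matrices with independent centered complex Gaussian entries, none of which dominates. This gives the circular law for such matrices whenever the variance profile is doubly stochastic and its largest entry tends to zero.
\end{abstract}

\section{Introduction}

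We begin with the wireless model that motivates this paper. The notation, the precise statements and the proofs follow in later sections.

Operator-valued free probability replaces a random channel matrix by a matrix of circular elements, whose spectrum is found from a fixed point equation \cite{HRS,FOBS,SV,DP}. Diaz \cite{Diaz} proposed to make the variances random too, in order to describe slow changes of the environment. A channel of this kind is
\begin{equation}\label{Eq:Block}
H_N=\begin{pmatrix}
A_{1,1}X_N^{(1,1)}&\cdots&A_{1,d}X_N^{(1,d)}\\
\vdots&\ddots&\vdots\\
A_{d,1}X_N^{(d,1)}&\cdots&A_{d,d}X_N^{(d,d)}
\end{pmatrix}.
\end{equation}
The $X_N^{(i,j)}$ are independent $N\times N$ matrices with independent centered complex Gaussian entries of variance $1/N$. The random matrix $A$ has non-negative entries and is independent of them. The operator-valued model is the entrywise product $\bH=A\circ\bX$, where $\bX$ has free circular entries. Its selfadjoint dilation $\left(\begin{smallmatrix}0&\bH\\ \bH^*&0\end{smallmatrix}\right)$ is a semicircular mixture in the sense of \cite{Diaz}.

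Let $F_N$ and $F$ be the mean spectral distributions of the dilations of $H_N$ and $\bH$. At signal-to-noise ratio $\rho$, the ergodic mutual information per antenna and its free approximation are
\begin{equation}\label{Eq:IN}
I_N=\int_\R\log(1+\rho t^2)\,\mathrm{d}F_N(t),\qquad I=\int_\R\log(1+\rho t^2)\,\mathrm{d}F(t).
\end{equation}
In \cite{Diaz}, replacing $F_N$ by $F$ is justified as $N\to\infty$, for fixed $d$, bounded integrands and $F$ determined by its moments. To use $I$ for an actual system one needs the size of the error. Moreover, a random profile has no fixed scale, and its entries may differ by many orders of magnitude. We therefore ask for a bound that is uniform in the profile and in $\rho$.

The usual estimates are of a different kind. Deterministic equivalents for the mutual information are known for many models \cite{HLN,LGX}. For Kronecker channels with $n$ antennas the total error is even $O(1/n)$ \cite{HKLNP,DHLLN}, which is better than our bound when $\rho$ is fixed and the parameters are bounded. The constants in these results depend on $\rho$, as do those that follow from the general resolvent comparison of \cite{BBvH}. At $\rho=\infty$, for independent centered rows, one can combine the inequalities of Barvinok \cite{Barvinok} and Gurvits \cite{Gurvits} with the determinant formula of Mai and Speicher \cite{MaiSpeicher}. This is the closest uniform estimate that we know. Its error is proportional to the number of antennas, so the error per antenna does not tend to zero.

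Theorem \ref{Thm:Gap} shows that the total error is at most a constant times the number of Kronecker terms, however many antennas there are. For the model (\ref{Eq:Block}) it gives
\begin{equation*}
I-\frac{1.9}{N}\leq I_N\leq I+\frac1N
\end{equation*}
for all $d$, $N$, $\rho$ and all laws of $A$. Theorem \ref{Thm:Diffuse} treats the opposite regime, where the blocks have size one and none of them dominates. Since the bounds survive the limit $\rho\to\infty$, they also control determinants and eigenvalues of non-selfadjoint matrices.

The proofs use the fact that the minors of the channel matrix are holomorphic in the Gaussian variables. They do not cover real or non-Gaussian entries, or semicircular mixtures that are not dilations.

\section{Notation and Setting}

Logarithms are natural. We write $\Tr$ for the unnormalized trace, $\|\cdot\|$ for the Hilbert--Schmidt norm and $e_{i,j}$ for the matrix units. Complex Gaussian variables are circularly symmetric about their mean, and a standard one is centered with $\E|g|^2=1$.

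Throughout, $(\mathcal A,\varphi)$ is a tracial $W^*$-probability space. Bold letters denote matrices over $\mathcal A$, and $E$ applies $\varphi$ to each entry. A standard circular element satisfies $\varphi(cc^*)=1$. Subscripts such as $u_{x_a}$ denote partial derivatives.

\section{Definitions}

\begin{definition}
A \emph{Gaussian channel of order $d$} is a $p\times q$ random matrix with the law of
\begin{equation*}
H=M+\sum_{a=1}^d\sqrt{s_a}\,R_a^{1/2}X_aT_a^{1/2}.
\end{equation*}
Here $M$ is deterministic, $s_a\geq0$, the matrices $R_a$ and $T_a$ are non-zero and positive semidefinite, and the entries of $X_1,\ldots,X_d$ are independent standard complex Gaussian variables. Its \emph{free model} $\bH$ is obtained by replacing these entries by free standard circular elements.
\end{definition}

This is the free deterministic equivalent of \cite{SV}. Its matrix-valued distribution depends only on the mean and covariance of $H$, and not on the chosen representation.

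\begin{definition}
The ergodic and the free mutual information are
\begin{equation*}
\calI(H)=\E\log\det(\Id+HH^*),\qquad \calI(\bH)=(\Tr\otimes\varphi)\log(\Id+\bH\bH^*).
\end{equation*}
\end{definition}

The signal-to-noise ratio is absorbed in $H$, because $\sqrt\rho H$ has the same order as $H$.

\begin{example}\label{Ex:Block}
For fixed $A$, the matrix (\ref{Eq:Block}) has order at most $d$. Take one term for each non-zero row of blocks, with $s_a=1/N$, $R_a=e_{a,a}\otimes\Id_N$ and $T_a=\diag(A_{a,1}^2,\ldots,A_{a,d}^2)\otimes\Id_N$.
\end{example}

\begin{definition}
For $x,y\in[0,\infty)^d$ put $R(x)=\Id+\sum_ax_aR_a$ and $T(y)=\Id+\sum_ay_aT_a$. The \emph{potential} of the channel is
\begin{equation*}
u(M,x,y)=\log\det\begin{pmatrix}R(x)&M\\-M^*&T(y)\end{pmatrix}
=\log\det T(y)+\log\det\big(R(x)+MT(y)^{-1}M^*\big).
\end{equation*}
We also use the coordinates $x_a=\sqrt{\eps_a}\,e^{\theta_a}$ and $y_a=\sqrt{\eps_a}\,e^{-\theta_a}$, and then write $u[M,\theta,\eps]$.
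\end{definition}

Observe that $u_{x_a}>0$, $u_{y_a}>0$ and
\begin{equation}\label{Eq:Coercive}
u(M,x,y)\geq\log\det R(x)+\log\det T(y)\geq0 .
\end{equation}
In particular, $u\to\infty$ as $(x,y)\to\infty$.

\section{Mutual Information of Gaussian Channels and Semicircular Mixtures}

The first proposition describes the free mutual information. Its expression as a critical value is of a well-known type \cite{HLN,LGX}. What we need in addition is that the critical point is a saddle point in the coordinates $(\theta,\eps)$.

\begin{proposition}\label{Prop:Saddle}
Suppose that all $s_a>0$, and put
\begin{equation*}
x_a^\star=s_a\Tr\big(T_a\,E((\Id+\bH^*\bH)^{-1})\big),\qquad y_a^\star=s_a\Tr\big(R_a\,E((\Id+\bH\bH^*)^{-1})\big).
\end{equation*}
Then $(x^\star,y^\star)$ is a critical point of $u(M,x,y)-\sum_ax_ay_a/s_a$, with critical value $\calI(\bH)$. If $(\theta^\star,\eps^\star)$ are its coordinates, then
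\begin{equation}\label{Eq:Saddle}
\calI(\bH)=\max_{\eps\geq0}\,\inf_{\theta}\Big(u[M,\theta,\eps]-\sum_a\frac{\eps_a}{s_a}\Big)
=\max_{\eps\geq0}\Big(u[M,\theta^\star,\eps]-\sum_a\frac{\eps_a}{s_a}\Big).
\end{equation}
\end{proposition}

The following is our main result.

\begin{theorem}\label{Thm:Gap}
Every $p\times q$ Gaussian channel $H$ of order $d$ satisfies
\begin{equation}\label{Eq:Gap}
-1.9\,d\leq\calI(H)-\calI(\bH)\leq d .
\end{equation}
Moreover,
\begin{equation}\label{Eq:L1}
\E\big|\log\det(\Id+HH^*)-\calI(\bH)\big|\leq8d\log(e+ep/d).
\end{equation}
\end{theorem}

Since the constants in (\ref{Eq:Gap}) are absolute, the inequality can be averaged over a random environment.

\begin{corollary}\label{Cor:Mixture}
For all $d,N\geq1$, all $\rho>0$ and every law of $A$, the quantities $I_N,I\in[0,\infty]$ in (\ref{Eq:IN}) satisfy $I-1.9/N\leq I_N\leq I+1/N$.
\end{corollary}

It can also be optimized over the input covariance.

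\begin{corollary}\label{Cor:Capacity}
Let $H$ be a Gaussian channel of order $d$ and $\mathcal Q$ a set of positive semidefinite $q\times q$ matrices. If $\Sigma_0$ maximizes $\calI(\bH\Sigma^{1/2})$ over $\mathcal Q$, then
\begin{equation*}
\calI(H\Sigma_0^{1/2})\geq\sup_{\Sigma\in\mathcal Q}\calI(H\Sigma^{1/2})-2.9\,d .
\end{equation*}
\end{corollary}

Now let $p=q=n$. Write $\mu_H$ for the empirical eigenvalue distribution of $H$. The Brown measure $\mu_\bH$ is the distributional Laplacian of $z\mapsto\frac1{4\pi n}(\Tr\otimes\varphi)\log|\bH-z|^2$.

\begin{corollary}\label{Cor:Brown}
Let $H$ be an $n\times n$ Gaussian channel of order $d$. Then
\begin{equation*}
-1.9\,d\leq\E\log|\det H|^2-(\Tr\otimes\varphi)\log|\bH|^2\leq d,
\end{equation*}
unless both terms equal $-\infty$. For every $f\in C_c^\infty(\C)$,
\begin{align*}
\Big|\E\int f\,\mathrm{d}\mu_H-\int f\,\mathrm{d}\mu_\bH\Big|&\leq\frac{d}{2\pi n}\|\Delta f\|_{L^1},\\
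\E\Big|\int f\,\mathrm{d}\mu_H-\int f\,\mathrm{d}\mu_\bH\Big|&\leq\frac{2d}{\pi n}\log(e+en/d)\,\|\Delta f\|_{L^1}.
\end{align*}
\end{corollary}

Convergence to the Brown measure for a fixed polynomial in Gaussian matrices is the subject of \cite{Han26,CKMYZ}. In the previous corollary each Gaussian matrix occurs only once, but their number may be any $o(n)$ and the coefficients are arbitrary.

\section{Variance Profiles without Dominant Entries}

Let $H=M+(\sqrt{s_{ij}}\,g_{ij})_{i,j=1}^n$, where the $g_{ij}$ are independent standard complex Gaussian variables. Rectangular channels are included by adding zero rows or columns. Such a channel has order at most $n$, so Theorem \ref{Thm:Gap} bounds the error per antenna by a constant. To say when it is small, put
\begin{equation*}
v_i=E((\Id+\bH\bH^*)^{-1})_{i,i},\qquad \tilde v_j=E((\Id+\bH^*\bH)^{-1})_{j,j},\qquad c^\star_{ij}=v_is_{ij}\tilde v_j .
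\end{equation*}
By Proposition \ref{Prop:Saddle}, $c^\star_{ij}$ is the derivative of $\calI(\bH)$ with respect to $\log s_{ij}$. It measures the influence of a single link, and it can be computed with the fixed point iteration of \cite{HRS}.

\begin{theorem}\label{Thm:Diffuse}
Let $H$ be as above and $0<\beta\leq1$.
\begin{itemize}
\item[a)] If all $c^\star_{ij}\leq\beta$, then $\calI(H)\geq\calI(\bH)-n\beta^{1/3}\big(5+\log\frac1\beta\big)$.
\item[b)] Suppose that either (i) $M=0$ and all $c^\star_{ij}\leq\beta$, or (ii) $M$ is a multiple of $\Id$ and $(s_{ij})$ is a positive multiple of a doubly stochastic matrix with entries at most $\beta$. Then a) applies, and
\begin{equation*}
\calI(H)\leq\log\E\det(\Id+HH^*)\leq\calI(\bH)+3n\beta^{1/3}.
\end{equation*}
\end{itemize}
\end{theorem}

Put $\ell(z)=|z|^2-1$ for $|z|\leq1$ and $\ell(z)=\log|z|^2$ otherwise. Then $\frac1{4\pi}\Delta\ell$ is the uniform distribution on the unit disc.

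\begin{corollary}\label{Cor:Circular}
Let $M=0$ and let $S=(s_{ij})$ be doubly stochastic with largest entry $\beta$. For every $z\in\C$,
\begin{align*}
\E\Big|\frac1n\log|\det(H-z)|^2-\ell(z)\Big|&\leq\beta^{1/3}\big(13+\log\tfrac1\beta\big),\\
\frac1n\E\big|\log|\det H|^2-\log\per S\big|&\leq\beta^{1/3}\big(10+\log\tfrac1\beta\big).
\end{align*}
In particular, along any sequence with $\beta\to0$, the measure $\mu_H$ converges weakly in probability to the uniform distribution on the unit disc.
\end{corollary}

The circular laws for band matrices in \cite{JJLO,Han25} allow more general entries and require the bandwidth to grow like a power of $n$. The second inequality says that the complex form of Barvinok's permanent estimator has error $e^{o(n)}$ when $\beta\to0$. For the real estimator, Rudelson and Zeitouni \cite{RZ} obtained subexponential bounds under an expansion hypothesis. Corollary \ref{Cor:Circular} requires neither expansion nor a rate of decay for $\beta$.

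\section{Examples}

The following examples are computed at $\rho=\infty$. By monotone convergence, the same gaps are approached as $\rho\to\infty$. We denote by $\psi$ the digamma function and by $\gamma$ Euler's constant.

\begin{example}
Let $H$ be the direct sum of $d$ independent $N\times N$ matrices with standard complex Gaussian entries. Each summand has $\E\log|\det|^2=\sum_{k\leq N}\psi(k)=N\psi(N+1)-N$, and free value $N\log N-N$. The gap per summand is $0.423$ for $N=1$ and $0.479$ for $N=4$, and it tends to $1/2$. Thus the upper constant in (\ref{Eq:Gap}) cannot be smaller than $1/2$.
\end{example}

\begin{example}
Let $H=\diag(g_1,\ldots,g_d)U-z$, where $U$ is the cyclic shift and $|z|^2=e^{-\gamma}$. Then $|\det H|=|g_1\cdots g_d-z^d|$. By Jensen's formula,
\begin{equation*}
\E\log|\det H|^2=\E\max\Big(\sum_a\log|g_a|^2,\,-\gamma d\Big)=-\gamma d+O(\sqrt d).
\end{equation*}
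The profile is doubly stochastic, so the free value is $d\,\ell(z)$, as shown in the proof of Corollary \ref{Cor:Circular}. Thus $1.9$ cannot be replaced by a number below $e^{-\gamma}-1+\gamma>0.138$.
\end{example}

\begin{example}
No such theorem holds for arbitrary Gaussian covariances. A $3\times3$ skew-symmetric matrix with independent standard entries above the diagonal is singular. Its free model satisfies $E(\bH\bH^*)=E(\bH^*\bH)=2\Id$. Hence $|\bH|$ has a quarter-circular distribution, and the free value is finite.
\end{example}

\section{Proofs of the Main Results}

We fix the matrices $R_a,T_a$ and let $M$ and $s$ vary. Write
\begin{equation*}
J(M,s)=\calI(H),\qquad\Phi(M,s)=\calI(\bH),\qquad Z(M,s)=\E\det(\Id+HH^*).
\end{equation*}
These functions are continuous, and they are smooth in $M$ and in the non-zero $s_a$. The functions $J$, $\Phi$ and $\log Z$ are non-negative and grow at most logarithmically in $M$.

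For a function $f$ of $M$, consider $B\mapsto f(M+R_a^{1/2}BT_b^{1/2})$ at $B=0$. Let $\nabla_{ab}f$ be the matrix of its derivatives $\partial/\partial B_{ij}$, and let $\Delta_{ab}f$ be the sum of its derivatives $\partial^2/\partial B_{ij}\partial\overline{B}_{ij}$. Put $\nabla_a=\nabla_{aa}$ and $\Delta_a=\Delta_{aa}$. Being Gaussian averages, $J$ and $Z$ solve $d$ heat equations at once:
\begin{equation}\label{Eq:Heat}
J_{s_a}=\Delta_aJ,\qquad Z_{s_a}=\Delta_aZ\qquad(1\leq a\leq d).
\end{equation}

The function $\Phi$ does not solve these equations. However, Bessel's inequality bounds a weighted sum of its $d$ defects by a multiple of $d$, whatever the dimensions. We absorb this sum by a bounded correction and apply a maximum principle, for which one good index $a$ at each point is enough.

Hamilton--Jacobi equations have been used for regularized determinants in \cite{DHK} and for disordered free energies in \cite{Mourrat}. The estimate (\ref{Eq:Defect}) below can be viewed as a quantitative instance of Kiselman's minimum principle \cite{Kiselman}.

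We start with the derivatives of the potential. Put $r_a=\log\eps_a$. For a real vector $h$, let $\partial_h$, $\partial^\theta_h$ and $\partial^r_h$ denote the derivatives in the direction $h$ with respect to $(\log x,\log y)$, $\theta$ and $r$, respectively.

\begin{lemma}\label{Lemma:Bessel}
Let all $x_a,y_b>0$.
\begin{itemize}
\item[a)] $\Delta_{ab}u=u_{x_a}u_{y_b}$ and $\|\nabla_{ab}u\|^2=u_{x_ay_b}$.
\item[b)] The Hessian of $u$ in $(\log x,\log y)$ is positive definite, and $\sum_{a,b}x_ay_b\|\nabla_{ab}\partial_hu\|^2\leq\partial_h^2u$.
\item[c)] $\sum_a\eps_a\|\nabla_a\partial^\theta_hu\|^2\leq\frac14(\partial^\theta_h)^2u$.
\item[d)] With $\Lambda=\diag(u_{r_a})-(u_{r_ar_b})_{a,b}$, we have $\sum_a\eps_a\|\nabla_a\partial^r_hu\|^2\leq\frac14h^T\Lambda h$.
\item[e)] $e^u$ is a polynomial in $(x,y)$ with non-negative coefficients.
\end{itemize}
In particular, $0\leq\Lambda\leq\diag(u_{r_a})$, and $u[M,\theta,\eps]$ is convex in $\theta$ and concave in $\eps$. If some $x_a$ or $y_b$ are fixed at zero, a) and b) hold for the remaining variables.
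\end{lemma}

\begin{proof}
Write $x_a=|\alpha_a|^2$ and $y_b=|\tilde\alpha_b|^2$. For $\xi_1,\ldots,\xi_d\in\C^p$ and $\zeta\in\C^q$, define
\begin{equation*}
\Gamma(\xi,\zeta)=\Big(M\zeta-\sum_a\alpha_aR_a^{1/2}\xi_a\ ;\ (\xi_a)_a\ ;\ \zeta\ ;\ (\tilde\alpha_bT_b^{1/2}\zeta)_b\Big).
\end{equation*}
This linear map is injective and depends holomorphically on $(M,\alpha,\tilde\alpha)$. Sylvester's determinant identity gives $u=\log\det\Gamma^*\Gamma$. The parameters $\alpha,\tilde\alpha$ act by rescaling rows and columns of $\Gamma$, so each maximal minor is a monomial in them times a function of $M$. Part e) follows from the Cauchy--Binet formula.

Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$, and put $\Pi^\perp=\Id-\Pi$ and $\hat Y=\Pi^\perp Y\Pi$. For holomorphic coordinates $z_1,z_2$,
\begin{equation*}
u_{z_1}=\Tr\big((\Gamma^*\Gamma)^{-1}\Gamma^*\Gamma_{z_1}\big),\qquad
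u_{z_1\bar z_2}=\Tr\big((\Gamma^*\Gamma)^{-1}(\Gamma_{z_2})^*\,\Pi^\perp\Gamma_{z_1}\big).
\end{equation*}
Hence, if $\Gamma_{z_k}=Y_k\Gamma+\Gamma Y_k'$, then
\begin{equation}\label{Eq:Levi}
u_{z_1}=\Tr(Y_1\Pi)+\Tr Y_1',\qquad u_{z_1\bar z_2}=\Tr(\hat Y_2^*\hat Y_1).
\end{equation}

Let $P_a$ project onto the $a$-th slot of the second group of coordinates of the target, and $Q_b$ onto the $b$-th slot of the fourth group. We evaluate at positive $\alpha,\tilde\alpha$ and use three kinds of derivative.
\begin{itemize}
\item[-] For $\log\tilde\alpha_b$, take $Y=Q_b$ and $Y'=0$.
\item[-] For $\log\alpha_a$, take $Y=-P_a$, and let $Y'$ be the projection onto the coordinate $\xi_a$.
\item[-] For $M$ in the direction $R_a^{1/2}BT_b^{1/2}$, let $Y=P_aYQ_b$ have block $(x_ay_b)^{-1/2}B$. Let $Y'$ send $(\xi,\zeta)$ to the vector whose only non-zero coordinate is $\xi_a=-\alpha_a^{-1}BT_b^{1/2}\zeta$. Here $\Tr Y'=0$.
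\end{itemize}
On functions of $x_a$, the derivatives in $\log\alpha_a$ and in its conjugate both equal the derivative in $\log x_a$. The same holds for $y_b$. Thus (\ref{Eq:Levi}) gives
\begin{gather*}
x_au_{x_a}=\Tr(P_a\Pi^\perp),\qquad y_bu_{y_b}=\Tr(Q_b\Pi),\qquad x_ay_b\Delta_{ab}u=\Tr(P_a\Pi^\perp)\Tr(Q_b\Pi),\\
x_ay_bu_{x_ay_b}=-\Tr(\Pi Q_b\Pi^\perp P_a)=\|P_a\Pi Q_b\|^2=x_ay_b\|\nabla_{ab}u\|^2 .
\end{gather*}
This proves a).

For real $h$ put $P_h=\sum_ah_aP_a$ and $Q_h=\sum_bh_bQ_b$. The direction $h=(h',h'')$ in $(\log x,\log y)$ corresponds to $Y=Q_{h''}-P_{h'}$, and (\ref{Eq:Levi}) gives
\begin{equation}\label{Eq:Second}
\partial_h^2u=\|\hat Y\|^2,\qquad x_ay_b\|\nabla_{ab}\partial_hu\|^2=\|P_a\hat YQ_b\|^2 .
\end{equation}
Summing over $a,b$ gives the inequality in b). Suppose that $\hat Y=0$. Then $Y\Gamma(\xi,\zeta)$ lies in the range of $\Gamma$ and has third component zero, so it equals $\Gamma((-h'_a\xi_a)_a,0)$. Comparing the fourth components gives $h''=0$, and comparing the first components gives $h'=0$. This proves b).

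For c) and d) we use that every selfadjoint $V$ satisfies $\sum_a\|P_aVQ_a\|^2\leq\frac12\|V\|^2$, since these blocks and their adjoints are distinct blocks of $V$.

In c) we have $Y=-(P_h+Q_h)$, which equals $-h_a$ on the ranges of both $P_a$ and $Q_a$. Since $\hat Y-\hat Y^*=Y\Pi-\Pi Y$, it follows that $P_a(\hat Y-\hat Y^*)Q_a=0$. Therefore
\begin{equation*}
\sum_a\|P_a\hat YQ_a\|^2=\frac14\sum_a\|P_a(\hat Y+\hat Y^*)Q_a\|^2\leq\frac18\|\hat Y+\hat Y^*\|^2=\frac14\|\hat Y\|^2 .
\end{equation*}

In d) we have $Y=\frac12(Q_h-P_h)$. Put $V=\Pi^\perp P_h\Pi^\perp-\Pi Q_h\Pi$. From $P_aQ_h=P_hQ_a=0$ we get $P_a\hat YQ_a=\frac12P_aVQ_a$. By (\ref{Eq:Second}), the left side of d) is at most $\frac18\|V\|^2$. On the other hand,
\begin{equation*}
\sum_ah_a^2u_{r_a}=\tfrac12\big(\|P_h\Pi^\perp\|^2+\|Q_h\Pi\|^2\big)
=\tfrac12\big(\|V\|^2+\|\hat P_h\|^2+\|\hat Q_h\|^2\big)\geq\tfrac12\|V\|^2+\|\hat Y\|^2 .
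\end{equation*}
Thus $h^T\Lambda h\geq\frac12\|V\|^2$, which proves d). Concavity in $\eps$ follows from $\eps_a\eps_bu_{\eps_a\eps_b}=-\Lambda_{a,b}$.
\end{proof}

The previous lemma will be combined with the following consequence of the implicit function theorem. Let $f(M,t)$ be real and smooth. Suppose that $f(M,\cdot)$ has a critical point with Hessian $\pm K$, where $K$ is positive definite. Then this point extends to a smooth family $t(M)$ of critical points, and
\begin{equation}\label{Eq:Envelope}
\Delta_{ab}\big(f(M,t(M))\big)=\Delta_{ab}f\mp\sum_k\|\nabla_{ab}\partial^t_{h_k}f\|^2,
\end{equation}
where $(h_k)$ is a basis that is orthonormal for $K$.

\begin{proof}[{\bf Proof of Proposition \ref{Prop:Saddle}}]
Recall the equation for the Cauchy transform of a centered matrix-valued semicircular element $\mathbf S$ with covariance $\eta$ \cite{HRS}, \cite[Chapter 9]{MingoSpeicher}. If $V$ has positive definite real part, then $W=E((V+\mathrm{i}\mathbf S)^{-1})$ is the unique solution of $W^{-1}=V+\eta(W)$ with positive definite real part. We take
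\begin{equation*}
V=\begin{pmatrix}\Id&M\\-M^*&\Id\end{pmatrix},\qquad V+\mathrm{i}\mathbf S=\begin{pmatrix}\Id&\bH\\-\bH^*&\Id\end{pmatrix}.
\end{equation*}
The diagonal blocks of $W$ are $E((\Id+\bH\bH^*)^{-1})$ and $E((\Id+\bH^*\bH)^{-1})$, and $\eta(W)=\diag(\sum_ax_a^\star R_a,\sum_ay_a^\star T_a)$. So $W^{-1}$ is the matrix in the definition of $u(M,x^\star,y^\star)$. Hence $u_{x_a}=y_a^\star/s_a$ and $u_{y_a}=x_a^\star/s_a$, and the point is critical. Its coordinates are positive. By convexity in $\theta$ and concavity in $\eps$ it is a saddle point, so both expressions in (\ref{Eq:Saddle}) equal the critical value.

To identify this value, replace $(M,s)$ by $(\lambda M,\lambda^2s)$. By stationarity, the derivative of the critical value in $\log\lambda$ is
\begin{equation*}
\Tr\big(W(V-\Id)\big)+\Tr\big(W\eta(W)\big)=p+q-\Tr W .
\end{equation*}
Direct differentiation of $\calI(\lambda\bH)$ gives the same expression. Both quantities tend to zero with $\lambda$, because $x^\star,y^\star=O(\lambda^2)$.
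\end{proof}

Next we compare $\Phi$ with $\log Z$. A polynomial is called \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane. We recall the following result of Lieb and Sokal \cite{LiebSokal}; see also \cite{BB}.

\begin{theorem}\label{Thm:LS}
If $f$ is stable and $t\geq0$, then $\exp(-t\,\partial_i\partial_j)f$ is stable.
\end{theorem}

The last assertion of the next lemma belongs to the family of inequalities of Gurvits \cite{Gurvits} and of Anari and Oveis Gharan \cite{AOG}. We take the use of stability from them, and give a direct proof of the form that we need.

\begin{lemma}\label{Lemma:Annealed}
For $x,y\geq0$, the function $w(s,x,y)=\log\E\,e^{u(H,x,y)}$ satisfies
\begin{equation}\label{Eq:w}
w_{s_a}=w_{x_a}w_{y_a}+w_{x_ay_a},\qquad w_{x_ay_b}\geq0,\qquad w_{x_ax_b}\leq0 .
\end{equation}
Moreover, $\log Z(M,s)\geq\Phi(M,s)$.
\end{lemma}

\begin{proof}
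Let $D=e^u$. Lemma \ref{Lemma:Bessel} a) gives $\Delta_aD=D_{x_ay_a}$, so
\begin{equation}\label{Eq:Exp}
e^w=\exp\Big(\sum_as_a\partial_{x_a}\partial_{y_a}\Big)D(M,x,y).
\end{equation}
This gives the equation in (\ref{Eq:w}).

Up to sign, $D(M,x,-y)$ is the determinant of
\begin{equation*}
\begin{pmatrix}\Id&M\\M^*&-\Id\end{pmatrix}+\sum_a\begin{pmatrix}x_aR_a&0\\0&y_aT_a\end{pmatrix}.
\end{equation*}
Suppose that all variables lie in the upper half-plane. Taking the imaginary part of the quadratic form shows that a null vector is annihilated by each term of the sum, and hence by the first matrix. That matrix is invertible, so $D(M,x,-y)$ is stable. By Theorem \ref{Thm:LS}, the real polynomial $f$ obtained from (\ref{Eq:Exp}) by changing the sign of $y$ is also stable.

Factoring $f$ in its $i$-th variable shows that $\Im(\partial_if/f)\leq0$ on the product of upper half-planes. Near a real point where $f\neq0$, this extends to the closed half-planes, and $\partial_if/f$ is real at real points. Therefore $\partial_j(\partial_if/f)\leq0$ there. This gives the two signs in (\ref{Eq:w}).

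For the last assertion we may delete the terms with $s_a=0$. Fix $\eps\geq0$. Starting from $x=y=0$, solve
\begin{equation*}
\dot x_a=\sqrt{\eps_a}\,(w_{y_a}/w_{x_a})^{1/2},\qquad\dot y_a=\sqrt{\eps_a}\,(w_{x_a}/w_{y_a})^{1/2}\qquad(0\leq\tau\leq1),
\end{equation*}
where $w$ is evaluated at $((1-\tau)s,x,y)$. Along this path,
\begin{equation*}
\frac{\mathrm{d}w}{\mathrm{d}\tau}\leq\sum_a\Big(2\sqrt{\eps_aw_{x_a}w_{y_a}}-s_aw_{x_a}w_{y_a}\Big)\leq\sum_a\frac{\eps_a}{s_a}.
\end{equation*}
By (\ref{Eq:Coercive}) the path stays bounded, so it exists up to $\tau=1$. The Cauchy--Schwarz inequality gives $x_a(1)y_a(1)\geq\eps_a$. As $u$ is increasing in $x$ and $y$,
\begin{equation*}
\log Z+\sum_a\frac{\eps_a}{s_a}\geq u(M,x(1),y(1))\geq\inf_\theta u[M,\theta,\eps].
\end{equation*}
Now apply (\ref{Eq:Saddle}).
\end{proof}

All our comparisons with $J$ use the following maximum principle.

\begin{lemma}\label{Lemma:Max}
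Let $\tilde J$ be $J$ or $-J$. Let $\Psi(M,s,\sigma)\in[-\infty,\infty)$ be upper semicontinuous, where $s\in[0,\bar s]^d$ and $\sigma$ ranges over a compact set. Assume that $\Psi\leq C(1+\|M\|)$. If $\Psi>\tilde J$ somewhere, then there is a point $(M,s,\sigma)$ such that
\begin{itemize}
\item[-] $\Psi>\tilde J$ at this point, and $\sigma$ maximizes $\Psi(M,s,\cdot)$;
\item[-] $\Psi_{s_a}>\Delta_a\Psi$ for every $a$ with $s_a>0$, provided that $\Psi$ is smooth there in $M$ and in $s_a$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L$ larger than every $\Delta_a\|M\|^2=\Tr R_a\Tr T_a$. For small $\delta>0$, the function
\begin{equation*}
\Psi-\tilde J-\delta\Big(\|M\|^2+L\sum_as_a\Big)
\end{equation*}
attains a positive maximum. At that point its image under $\Delta_a$ is non-positive, and its derivative in $s_a$ is non-negative if $s_a>0$. The claim follows from (\ref{Eq:Heat}).
\end{proof}

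We call such a point a \emph{contact point}. We always take $\bar s$ large enough to include the given channel.

\begin{lemma}\label{Lemma:Crude}
For $0\leq\kappa<1$ we have $J(M,s)\geq\Phi(M,\kappa s)+2d\log(1-\kappa)$.
\end{lemma}

\begin{proof}
Fix $a$ with $s_a>0$, and put $m=s_a(\log Z)_{s_a}$ and $g=s_a\|\nabla_a\log Z\|^2$. We first show that
\begin{equation}\label{Eq:Minors}
g\leq\frac{2m}{2+m}.
\end{equation}
The determinant $\det(\Id+HH^*)$ is the sum of the squared moduli of all minors of $H$. Each of them is a linear combination of minors of $X=X_a$, including the empty one. Thus
\begin{equation*}
Z\big(M+\sqrt{s_a}R_a^{1/2}BT_a^{1/2},s\big)=\E\|f(X+B)\|^2,\qquad f(X)=\sum_{|K|=|L|}f_{K,L}\det X_{K,L},
\end{equation*}
where the $f_{K,L}$ lie in a Hilbert space of functions of the other Gaussian matrices. Let $f_k$ be the part of $f$ of degree $k$, and put $\pi_k=\E\|f_k(X)\|^2/Z$. Distinct minors of $X$ are orthogonal, and those of size $k$ have second moment $k!$. In particular, $\sum_k\pi_k=1$ and $\sum_kk\pi_k=m$.

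Let $\partial_B$ be the holomorphic derivative in a direction $B$ with $\|B\|=1$. We claim that $\E\|\partial_Bf_k\|^2\leq\E\|f_k\|^2$. Multiplying $X$ by unitaries on both sides preserves its law and the span of its minors of each size. So we may assume that $B$ is diagonal. With $|K|=|L|=k-1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E\|\partial_Bf_k\|^2=(k-1)!\sum_{K,L}\Big\|\sum_{i\notin K\cup L}\pm B_{ii}f_{K\cup i,L\cup i}\Big\|^2
\leq(k-1)!\sum_{K,L}\sum_{i\notin K\cup L}\|f_{K\cup i,L\cup i}\|^2 ,
\end{equation*}
where $i\leq\min(p,q)$. Each coefficient occurs at most $k$ times in the last sum, which proves the claim.

Since $\E\langle\partial_Bf,f\rangle=\sum_k\E\langle\partial_Bf_k,f_{k-1}\rangle$, we obtain $\sqrt g\leq\sum_{k\geq1}\sqrt{\pi_k\pi_{k-1}}$. Two applications of the Cauchy--Schwarz inequality give $g\leq1-\pi_0$ and
\begin{equation*}
g\leq m\sum_{k\geq0}\frac{\pi_k}{k+1}\leq m\Big(1-\frac{1-\pi_0}2\Big)\leq m\Big(1-\frac g2\Big).
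\end{equation*}
This is (\ref{Eq:Minors}).

Now let $(\kappa_a)\in[0,1]^d$ and
\begin{equation*}
\Psi=\log Z\big(M,(\kappa_as_a)_a\big)+2\sum_a\log(1-\kappa_a).
\end{equation*}
Suppose that $\Psi>J$ somewhere, and take a contact point. Since $\Psi\leq J$ at $s=0$, some $s_a$ is positive. If $\kappa_a=0$, then $\Psi_{s_a}=0\leq\Delta_a\Psi$, because $Z$ is the squared norm of a holomorphic function of $M$. Otherwise $0<\kappa_a<1$. Let $m$ and $g$ be computed at the variances $(\kappa_bs_b)_b$. Stationarity in $\kappa_a$ gives $m=2\kappa_a/(1-\kappa_a)$, so $g\leq2\kappa_a$ by (\ref{Eq:Minors}). By (\ref{Eq:Heat}),
\begin{equation*}
\kappa_as_a(\Delta_a\Psi-\Psi_{s_a})=m-g-\kappa_am=2\kappa_a-g\geq0 .
\end{equation*}
Both cases contradict Lemma \ref{Lemma:Max}, so $\Psi\leq J$. Take all $\kappa_a=\kappa$ and apply Lemma \ref{Lemma:Annealed}.
\end{proof}

The previous lemma degenerates as $\kappa\to1$. It will serve as a boundary condition at a small value of $\kappa$.

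\begin{proof}[{\bf Proof of Theorem \ref{Thm:Gap}}]
We may assume that the given variances $s_a$ are positive.

\emph{Upper bound.} Let $\theta^\star$ belong to the given channel, and keep it fixed while $M$ and $s$ vary. Define
\begin{equation*}
\Psi(M,s)=\max_{t\in(0,\infty)^d}\Big(u\big[M,\theta^\star,(s_at_a)_a\big]-\sum_a\Big(t_a+\frac1{4t_a}-1\Big)\Big).
\end{equation*}
The penalty is coercive and $u$ grows logarithmically, so $\Psi$ is continuous. Each term of the penalty has minimum zero. Hence $\Psi\geq0$, an index with $s_a=0$ can be deleted, and $\Psi=J$ at $s=0$. For the given channel, (\ref{Eq:Saddle}) shows that $\Psi\leq\Phi+d$. It remains to prove that $J\leq\Psi$.

Otherwise, Lemma \ref{Lemma:Max} applied to $-\Psi$ and $-J$ gives a contact point with $s\neq0$. Delete the indices with $s_a=0$. By strict concavity the maximizer $t$ is unique. Put $\eps_a=s_at_a$ and $\nu_a=u_{r_a}>0$. Stationarity gives $\nu_a=t_a-1/(4t_a)$. The Hessian of the maximized function in the variables $r$ is $-K$, where
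\begin{equation*}
K=\Lambda+\diag\Big(\frac1{2t_a}\Big),\qquad0<K\leq\diag\Big(t_a+\frac1{4t_a}\Big).
\end{equation*}
So $\Psi$ is smooth, and $\eps_a\Psi_{s_a}=t_a\nu_a$. Also,
\begin{equation*}
\Tr(K^{-1}\Lambda)=\sum_a\Big(1-\frac{(K^{-1})_{a,a}}{2t_a}\Big)\leq\sum_a\frac{\nu_a}{t_a+1/(4t_a)}\leq\sum_a\frac{\nu_a}{t_a}.
\end{equation*}
The numbers $x_au_{x_a}$ and $y_au_{y_a}$ have mean $\nu_a$, so Lemma \ref{Lemma:Bessel} a) gives $\eps_a\Delta_au\leq\nu_a^2$. By (\ref{Eq:Envelope}) and Lemma \ref{Lemma:Bessel} d),
\begin{equation*}
\sum_a\eps_a\Delta_a\Psi\leq\sum_a\nu_a^2+\frac14\Tr(K^{-1}\Lambda)\leq\sum_a\nu_a\Big(\nu_a+\frac1{4t_a}\Big)=\sum_a\eps_a\Psi_{s_a}.
\end{equation*}
But at the contact point $\Psi_{s_a}<\Delta_a\Psi$ for every remaining $a$. This is a contradiction.

\emph{Lower bound.} Consider any $(M,s)$ and delete the indices with $s_a=0$. Let $(\theta^\star,\eps)$ be the saddle point, and put $\nu_a=\eps_a/s_a$. Then $x_au_{x_a}=y_au_{y_a}=\nu_a$ there, and Proposition \ref{Prop:Saddle} gives
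\begin{equation}\label{Eq:Flux}
s_a\Phi_{s_a}=\nu_a,\qquad\eps_a\Phi_{s_a}=\nu_a^2 .
\end{equation}
By (\ref{Eq:Saddle}), the function $M'\mapsto\min_\theta u[M',\theta,\eps]-\sum_a\eps_a/s_a$ lies below $\Phi(\cdot,s)$ and touches it at $M$. Thus (\ref{Eq:Envelope}) and Lemma \ref{Lemma:Bessel} a)--c) give
\begin{equation}\label{Eq:Defect}
\sum_a\eps_a\Delta_a\Phi\geq\sum_a\nu_a^2-\frac d4 .
\end{equation}

For $\kappa\in[1/4,1]$ define
\begin{equation*}
\Psi(M,s,\kappa)=\Phi(M,\kappa s)-d\,G(\kappa),\qquad G(\kappa)=2\log\frac43+\int_{1/4}^\kappa\frac{\mathrm{d}k}{2k\sqrt{1-k}}.
\end{equation*}
Suppose that $\Psi>J$ somewhere, and take a contact point. Lemma \ref{Lemma:Crude} excludes $\kappa=1/4$. The value $\kappa=1$ is not a maximizer, because $G'(\kappa)\to\infty$ as $\kappa\to1$. Let $\eps,\nu$ belong to $(M,\kappa s)$. Stationarity in $\kappa$ gives
\begin{equation*}
\sum_a\nu_a=\frac d{2\sqrt{1-\kappa}},
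\end{equation*}
and in particular $s\neq0$. By (\ref{Eq:Flux}), (\ref{Eq:Defect}) and the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_a\eps_a(\Delta_a\Psi-\Psi_{s_a})\geq(1-\kappa)\sum_a\nu_a^2-\frac d4\geq0 .
\end{equation*}
This contradicts Lemma \ref{Lemma:Max}. Therefore $J\geq\Phi-d\,G(1)$, where $G(1)=2\log\frac43+\log(2+\sqrt3)<1.9$.

\emph{Fluctuations.} Let $\mathcal L=\log\det(\Id+HH^*)$. Since $\E(\mathcal L-\log Z)_+\leq\E e^{\mathcal L}/Z=1$, we have
\begin{equation}\label{Eq:Markov}
\E|\mathcal L-\log Z|\leq2+\log Z-J .
\end{equation}
By (\ref{Eq:Exp}), $Z=\sum_kk!\,s^kD_k$ in multi-index notation, where $D_k$ is the coefficient of $x^ky^k$ in $e^u$. Only multi-indices with $\sum_ak_a\leq p$ occur, and there are $\binom{p+d}d\leq(e+ep/d)^d$ of them. Lemma \ref{Lemma:Bessel} e) and (\ref{Eq:Saddle}) give $D_k\eps^k\leq\exp(\Phi+\sum_a\eps_a/s_a)$ for every $\eps\geq0$. Take $\eps_a=k_as_a$ and use $j!\leq e(j+1)(j/e)^j$. This gives
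\begin{equation*}
k!\,s^kD_k\leq e^\Phi\prod_ae(k_a+1)\leq e^\Phi(e+ep/d)^d .
\end{equation*}
Hence $0\leq\log Z-\Phi\leq2d\log(e+ep/d)$. Together with (\ref{Eq:Gap}) and (\ref{Eq:Markov}), this proves (\ref{Eq:L1}).
\end{proof}

\begin{proof}[{\bf Proof of Corollaries \ref{Cor:Mixture}, \ref{Cor:Capacity} and \ref{Cor:Brown}}]
In Example \ref{Ex:Block}, both $u$ and $\sum_a\eps_a/s_a$ are $N$ times their values for $N=1$. By (\ref{Eq:Saddle}), the same holds for the free mutual information. Apply Theorem \ref{Thm:Gap} to $\sqrt\rho H_N$ conditionally on $A$, divide by $dN$ and average over $A$. This proves Corollary \ref{Cor:Mixture}.

The matrix $H\Sigma^{1/2}$ is a Gaussian channel of order at most $d$, with $T_a$ replaced by $\Sigma^{1/2}T_a\Sigma^{1/2}$. Its free model has the distribution of $\bH\Sigma^{1/2}$. Applying (\ref{Eq:Gap}) to $\Sigma_0$ and to $\Sigma$ proves Corollary \ref{Cor:Capacity}.

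For Corollary \ref{Cor:Brown}, apply Theorem \ref{Thm:Gap} to $\sqrt\rho(H-z)$, subtract $n\log\rho$ from both terms and let $\rho\to\infty$. The bound (\ref{Eq:Gap}) passes to the limit by monotone convergence. The bound (\ref{Eq:L1}) does so by Fatou's lemma whenever the free limit is finite, which is the case for almost every $z$. Now integrate against $\Delta f(z)/(4\pi n)$.
\end{proof}

The proof of Theorem \ref{Thm:Diffuse} a) follows that of the lower bound above. The new ingredient is a variational problem in which the influence of each link is constrained to be at most $\beta$.

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Diffuse}}]
Represent $H$ with one term for each entry $(i,j)$, with matrices $e_{i,i}$ and $e_{j,j}$. The potential depends only on the sums $x_i=\sum_jx_{ij}$ and $y_j=\sum_iy_{ij}$. As a function of these, it is the potential for the matrices $R_i=T_i=e_{i,i}$, and we apply Lemma \ref{Lemma:Bessel} in that form. We have $u_{x_i}\leq1/(1+x_i)$ and $u_{y_j}\leq1/(1+y_j)$. The critical point is $x^\star_{ij}=s_{ij}\tilde v_j$, $y^\star_{ij}=s_{ij}v_i$. Representing $H$ instead with one term for each row, Lemma \ref{Lemma:Crude} gives, for all $M$ and $s$,
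\begin{equation}\label{Eq:Rows}
J(M,s)\geq\Phi(M,\kappa s)+2n\log(1-\kappa).
\end{equation}

\emph{A variational formula.} Let $c$ be a non-negative matrix with row sums $\nu_i$, column sums $\tilde\nu_j$ and total sum $|c|$. Put $l_c(x,y)=\sum_i\nu_i\log x_i+\sum_j\tilde\nu_j\log y_j$ and
\begin{equation*}
U(M,c)=\inf_{x,y>0}(u-l_c),\qquad\mathcal F(M,s,c)=U(M,c)+\sum_{c_{ij}>0}c_{ij}\log\frac{s_{ij}\nu_i\tilde\nu_j}{e\,c_{ij}}.
\end{equation*}
The function $\mathcal F$ is upper semicontinuous, with values in $[-\infty,\infty)$. In the infimum we may set $x_i=0$ when $\nu_i=0$, and $y_j=0$ when $\tilde\nu_j=0$. We do so and omit these variables. We claim that
\begin{equation}\label{Eq:FluxFormula}
\mathcal F(M,s,c)\leq\Phi(M,s),\qquad\text{with equality for }c=c^\star .
\end{equation}
We may assume that $s_{ij}>0$ whenever $c_{ij}>0$. Take $\eps_{ij}=c_{ij}s_{ij}$ and any $\theta$. Concavity of the logarithm gives $\nu_i\log x_i\geq\sum_jc_{ij}\log(x_{ij}\nu_i/c_{ij})$, and similarly for $y_j$. Adding these inequalities gives $\mathcal F\leq u[M,\theta,\eps]-|c|$. So $\mathcal F\leq\Phi$ by (\ref{Eq:Saddle}). For $c=c^\star$, the point $(x^\star,y^\star)$ is critical for $u-l_c$, and hence minimizes it by Lemma \ref{Lemma:Bessel} b). Since $s_{ij}\nu_i\tilde\nu_j/c^\star_{ij}=x^\star_iy^\star_j$, we get $\mathcal F=u(M,x^\star,y^\star)-|c^\star|=\Phi$.

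\emph{Proof of a).} Put $\delta=\beta^{1/3}/2$. For $\kappa\in[\delta,1]$ and $c\in[0,\beta]^{n\times n}$, define
\begin{equation*}
\Psi=\mathcal F(M,\kappa s,c)-nG(\kappa),\qquad G(\kappa)=-2\log(1-\delta)+\int_\delta^\kappa\Big(\frac{2\beta}{1-k}\Big)^{1/3}\frac{\mathrm{d}k}k .
\end{equation*}
Suppose that $\Psi>J$ somewhere, and take a contact point. By (\ref{Eq:Rows}) and (\ref{Eq:FluxFormula}) we have $\kappa>\delta$, and $\kappa<1$ as before. Stationarity in $\kappa$ gives
\begin{equation}\label{Eq:Total}
(1-\kappa)|c|^3=2\beta n^3 .
\end{equation}

We check that the infimum defining $U(M,c)$ is attained. For $0<t<1$ we have $u-tl_c\geq tU(M,c)+(1-t)u$. Together with (\ref{Eq:Coercive}), this shows that $u-tl_c$ has a minimizer $(x(t),y(t))$ with positive coordinates. There $t\nu_i=x_iu_{x_i}\leq x_i(t)$, and likewise $t\tilde\nu_j\leq y_j(t)$. By the maximality of $c$, as $t\to1$,
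\begin{equation*}
(1-t)\,l_c(x(t),y(t))\leq U(M,tc)-U(M,c)\leq C(1-t).
\end{equation*}
So the minimizers stay bounded. Any limit point $(x,y)$ is critical for $u-l_c$, and hence minimizes it.

By Lemma \ref{Lemma:Bessel} b), $U$ is then smooth in $M$ and in the positive $c_{ij}$. By (\ref{Eq:Envelope}) and Lemma \ref{Lemma:Bessel} a) and b),
\begin{equation*}
x_iy_j\Delta_{ij}\Psi=\nu_i\tilde\nu_j-\omega_{ij},\qquad\omega_{ij}\geq0,\qquad\sum_{i,j}\omega_{ij}\leq2n .
\end{equation*}
Let $c_{ij}>0$, so that $s_{ij}>0$. Decreasing $c_{ij}$ is admissible, and therefore
\begin{equation*}
0\leq\Psi_{c_{ij}}=\log\frac{\kappa s_{ij}\nu_i\tilde\nu_j}{c_{ij}x_iy_j}.
\end{equation*}
Thus $x_iy_j\Psi_{s_{ij}}=x_iy_jc_{ij}/s_{ij}\leq\kappa\nu_i\tilde\nu_j$. Lemma \ref{Lemma:Max} now gives $(1-\kappa)\nu_i\tilde\nu_j<\omega_{ij}$. Multiplying by $c_{ij}\leq\beta$ and summing,
\begin{equation*}
(1-\kappa)\sum_{i,j}c_{ij}\nu_i\tilde\nu_j<2\beta n .
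\end{equation*}
On the other hand, two applications of Jensen's inequality give
\begin{equation*}
\sum_{i,j}c_{ij}\nu_i\tilde\nu_j\geq|c|\exp\Big(\frac1{|c|}\sum_i\nu_i\log\nu_i+\frac1{|c|}\sum_j\tilde\nu_j\log\tilde\nu_j\Big)\geq\frac{|c|^3}{n^2}.
\end{equation*}
This contradicts (\ref{Eq:Total}). Hence $\Psi\leq J$, and $\kappa=1$, $c=c^\star$ gives $J\geq\Phi-nG(1)$. Finally, $k^{-1}(1-k)^{-1/3}\leq k^{-1}+(1-k)^{-1/3}$ and $-\log(1-\delta)\leq1.4\,\delta$, so
\begin{equation*}
G(1)\leq2.8\,\delta+(2\beta)^{1/3}\big(\log\tfrac1\delta+\tfrac32\big)\leq\beta^{1/3}\big(5+\log\tfrac1\beta\big).
\end{equation*}

\emph{Proof of b).} From now on $c=c^\star$. Its row sums satisfy $\nu_i=x_i^\star u_{x_i}\leq1$. In case (i), the fixed point equation gives $v_i+\nu_i=\tilde v_j+\tilde\nu_j=1$. In case (ii), the equation $W^{-1}=V+\eta(W)$ is solved by the corresponding solution for $n=1$, tensored with $\Id_n$. By uniqueness all $v_i$ and $\tilde v_j$ are equal. So all row and column sums of $c$ equal one number $\nu\in(0,1]$, and $c_{ij}\leq\nu\beta$. Thus a) applies in both cases. The inequality $J\leq\log Z$ is Jensen's.

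Let $w$ be as in Lemma \ref{Lemma:Annealed}, and put $\hat x_i=1+x_i$ and $\hat y_j=1+y_j$. The function $e^w$ is affine in each variable and invariant under $(\hat x,\hat y)\mapsto(\lambda\hat x,\hat y/\lambda)$. Hence $w_{x_ix_i}=-w_{x_i}^2$ and $\sum_k\hat x_kw_{x_k}=\sum_j\hat y_jw_{y_j}$. Differentiating the last identity in $x_i$ and using (\ref{Eq:w}), we get
\begin{equation}\label{Eq:Quarter}
\sum_j\hat x_i\hat y_jw_{x_iy_j}\leq\hat x_iw_{x_i}-(\hat x_iw_{x_i})^2\leq\frac14 .
\end{equation}

For $t_{ij}\geq0$ put $x_{ij}=t_{ij}x^\star_{ij}$ and $y_{ij}=t_{ij}y^\star_{ij}$, and write $u(t)$ for the resulting potential. By (\ref{Eq:Saddle}), $u(t)\leq\Phi+\sum c_{ij}t_{ij}^2$. We apply this to $\sqrt{1-\delta}\,t$. Since $e^u$ has non-negative coefficients and degree at most $2n$,
\begin{equation}\label{Eq:Slack}
u(t)\leq\Phi+(1-\delta)\sum c_{ij}t_{ij}^2-n\log(1-\delta).
\end{equation}

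Start with all $t_{ij}=t_0>0$ and solve
\begin{equation*}
\dot t_{ij}=\frac12\Big(\frac{w_{x_i}}{v_i}+\frac{w_{y_j}}{\tilde v_j}\Big)\qquad(0\leq\tau\leq1),
\end{equation*}
where $w$ is evaluated at the variances $(1-\tau)s$. The velocities are positive and bounded, and $s_{ij}w_{x_i}w_{y_j}\leq c_{ij}\dot t_{ij}^2$. By (\ref{Eq:w}) and (\ref{Eq:Quarter}),
\begin{equation*}
\frac{\mathrm{d}w}{\mathrm{d}\tau}=\sum\big(2c_{ij}\dot t_{ij}^2-s_{ij}w_{x_i}w_{y_j}-s_{ij}w_{x_iy_j}\big)\geq\sum c_{ij}\dot t_{ij}^2-\frac{n\chi}4,
\end{equation*}
where
\begin{equation*}
\chi=\max_{i,j}\frac{c_{ij}}{(v_i+t_0\nu_i)(\tilde v_j+t_0\tilde\nu_j)}
\end{equation*}
is the initial value of the non-increasing quantity $\max s_{ij}/(\hat x_i\hat y_j)$. At $\tau=0$ we have $w\geq\log Z$, and at $\tau=1$ we have $w=u(t(1))$. Also,
\begin{equation*}
\int_0^1\dot t_{ij}^2\,\mathrm{d}\tau\geq(t_{ij}(1)-t_0)^2\geq(1-\delta)t_{ij}(1)^2-\frac{t_0^2}\delta .
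\end{equation*}
With (\ref{Eq:Slack}), this gives
\begin{equation*}
\log Z\leq\Phi-n\log(1-\delta)+\frac{t_0^2|c|}\delta+\frac{n\chi}4 .
\end{equation*}
Take $t_0=\delta$ in case (i) and $t_0=\delta/\sqrt\nu$ in case (ii). In both cases $t_0^2|c|\leq n\delta^2$ and $\chi\leq\beta/\delta^2$. Therefore $\log Z-\Phi\leq n\beta^{1/3}(0.7+0.5+1)$, as required.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Circular}}]
Apply Theorem \ref{Thm:Diffuse} b) to $\sqrt\rho(H-z)$. As seen in its proof, the critical point is that of the case $n=1$. By (\ref{Eq:Saddle}), as $\rho\to\infty$,
\begin{equation*}
\frac\Phi n-\log\rho=\max_{t\geq0}\Big(\log\big(|z|^2+(\rho^{-1/2}+\sqrt t)^2\big)-t\Big)\longrightarrow\ell(z).
\end{equation*}
By (\ref{Eq:Markov}) and $n\beta\geq1$, we have $\E|\mathcal L-\log Z|\leq n\beta^{1/3}(10+\log\frac1\beta)$. We also have $0\leq\log Z-\Phi\leq3n\beta^{1/3}$. For $z=0$, the ratio $Z/\rho^n$ tends to $\E|\det H|^2=\per S$. Both inequalities now follow from Fatou's lemma.

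Integrating the first one against $\Delta f/(4\pi)$ gives convergence of $\int f\,\mathrm{d}\mu_H$ in mean for every $f\in C_c^\infty(\C)$. The limit is a probability measure, so $\mu_H$ converges weakly in probability.
\end{proof}

\end{document}
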